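\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Coordinate Sampler: A Short Proof of Geometric Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wu and Robert that the
coordinate sampler is $V$-uniformly ergodic for targets with tails between
exponential and Gaussian. The function $V$ and the conclusion are theirs, and
the hypotheses are weaker. Invariance and minorization are both read off the
expansion of the transition kernel in the number of events. The drift condition
follows from three one-line inequalities that cover both tail regimes at once.
No ergodic theorem is quoted. A separate complement shows that the result holds
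for every positive refreshment rate.

\medskip\noindent
\textbf{Keywords} Markov chain Monte Carlo $\cdot$ Piecewise deterministic
Markov processes $\cdot$ Coordinate sampler $\cdot$ Geometric ergodicity
\end{abstract}

\section{Introduction}

Error bounds for a Markov chain Monte Carlo algorithm usually start from a proof
that it converges geometrically to its target. For the non-reversible algorithms
built on piecewise deterministic Markov processes (PDMPs, \citealp{davis}), such
as the bouncy particle sampler \citep{bps} and the Zigzag sampler \citep{zz},
these proofs tend to be long, because the randomness acts on the velocity alone
and the event rate is not smooth.

Geometric ergodicity was proved for the bouncy particle sampler by \citet{dbd}
and, under weaker conditions, by \citet{dgm}, and for the Zigzag sampler by
\citet{brz}. \citet{wr} introduced the coordinate sampler (CS), which moves along
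one axis at a time. Their main result, Theorem~4, states that it is
$V$-uniformly ergodic. Their proof adapts that of \citet{dbd}, from which the
function $V$ comes, and is the only one we know. \citet{abkr} obtain a drift
inequality for CS with convex potentials, for the different purpose of counting
events in the transient phase.

This article gives a simpler proof of the theorem of Wu and Robert. It keeps the
classical plan of drift and minorization and shortens it in three ways. First,
invariance follows from reading a product of kernels backwards, so no class of
test functions has to be identified. Second, minorization uses one fixed
itinerary, out and back along each axis, for which the endpoint is a translate
of a uniform variable. Third, the drift is bounded without splitting according
to the sign of the directional derivative or the tail regime. What remains is
the contraction argument of \citet{hm}, in the form given by \citet{cm}, which
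takes a few lines and is included.

Section~\ref{s:pdmp} records two formulas for PDMPs. Section~\ref{s:cs} defines
CS, states the results and compares the two proofs, and Section~\ref{s:concl}
concludes. Complete proofs are in Sections~\ref{s:p1} and~\ref{s:p2}.
Section~\ref{s:ext} contains an extension on which nothing else depends.

\section{Piecewise deterministic Markov process}\label{s:pdmp}

Let $\mathcal V\subset\mathbb R^d$ be a finite set of unit vectors. A particle in
state $z=(x,v)\in\mathbb R^d\times\mathcal V$ moves with velocity $v$. Events
occur at a continuous rate $\lambda(z)$, and at each event a Markov kernel $Q$
draws a new velocity, possibly equal to the old one. Up to time $t$ the particle
stays within distance $t$ of its starting point, where $\lambda$ is bounded.
Hence there are finitely many events, the transition kernel satisfies $P^t1=1$,
and $P^tf$ is defined for every locally bounded measurable $f$.

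Introduce the flight and jump kernels
\[
S_tf(x,v)=e^{-\int_0^t\lambda(x+sv,v)\,ds}f(x+tv,v),\qquad Jf=\lambda\,Qf .
\]
Summing over the number of events gives
\begin{equation}\label{e:series}
P^t=S_t+\sum_{n\ge1}\int_{\substack{t_0+\dots+t_n=t\\ t_0,\dots,t_n\ge0}}
S_{t_0}JS_{t_1}\cdots JS_{t_n}\,dt_1\cdots dt_n .
\end{equation}
Suppose that $f$ is locally Lipschitz and that the right derivative
$Df(x,v)=\frac{d}{ds}f(x+sv,v)|_{s=0+}$ exists everywhere. Then Dynkin's formula
holds:
\begin{equation}\label{e:dynkin}
P^tf=f+\int_0^tP^s\mathcal Lf\,ds,\qquad \mathcal Lf=Df+\lambda\,(Qf-f).
\end{equation}
Indeed, $S_tf=f+\int_0^tS_ug\,du$ with $g=Df-\lambda f$, while \eqref{e:series}
gives $P^t=S_t+\int_0^tP^sJS_{t-s}\,ds$. Inserting the first identity into the
second and using Fubini's theorem yields $P^tf=f+\int_0^tP^s(g+Jf)\,ds$.

\section{Coordinate sampler}\label{s:cs}

The target is a probability distribution $\pi(dx)\propto e^{-U(x)}dx$, with
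$U:\mathbb R^d\to[0,\infty)$ of class $C^1$. Let
$\mathcal V=\{\pm e_1,\dots,\pm e_d\}$, and let $\rho$ be the product of $\pi$
and the uniform distribution on $\mathcal V$. We write $r=\lambda^{\rm ref}>0$
for the refreshment rate, and
\[
p(x,v)=\langle v,\nabla U(x)\rangle,\qquad p_\pm=\max(\pm p,0),\qquad
\sigma=r+|p|/2 .
\]
CS is the PDMP with the following characteristics.
\begin{enumerate}
\item \textbf{Motion}: $\dot x=v$, $\dot v=0$.
\item \textbf{Event rate}: $\lambda=r+p_+=\sigma+p/2$.
\item \textbf{Transition}: whatever the incoming velocity,
\[
Qf(x)=\frac1{\Lambda(x)}\sum_{w\in\mathcal V}\lambda(x,-w)f(x,w),
\]
where $\Lambda(x)=\sum_{w\in\mathcal V}\lambda(x,w)=2dr+|\nabla U(x)|_1$.
\end{enumerate}

\subsection{Theoretical properties of the coordinate sampler}

For a signed measure $\mu$ and a positive function $F$, put
$\|\mu\|_F=\int F\,d|\mu|=\sup_{|f|\le F}\int f\,d\mu$. Thus $\|\mu\|_1$ is the
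total variation norm. The weight in the main theorem is
\[
V=e^{U/2}\big/\sqrt{r+p_-}\,.
\]
The first result is Theorem~3 of \citet{wr}. We prove it again because the main
theorem relies on it.

\begin{theorem}\label{t:inv}
If $U$ is $C^1$ and $r>0$, then $\rho$ is invariant for CS, and no other
probability distribution is.
\end{theorem}

\noindent\textbf{Assumptions.} Wu and Robert assume that (A.1) the Hessian
$\nabla^2U$ is locally Lipschitz, (A.2) $\int|\nabla U|\,d\pi<\infty$, (A.3)
$\liminf e^{U/2}/\sqrt{|\nabla U|}>0$, and (A.4) $\inf V>0$. Here and below,
limits are taken as $|x|\to\infty$. In place of all four we assume only that $U$
is $C^2$.

\medskip\noindent\textbf{Conditions.} They also require one of
\begin{itemize}
\item[\textbf{C.1}] $|\nabla U|\to\infty$, \
$\limsup\|\nabla^2U\|\le\alpha_1<\infty$ \ and \ $r>\sqrt{8\alpha_1}$;
\item[\textbf{C.2}] $\liminf|\nabla U|=2\alpha_2>0$, \ $\|\nabla^2U\|\to0$ \ and
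\ $r<\alpha_2/(14d)$.
\end{itemize}
We use the single condition
\begin{itemize}
\item[\textbf{C}] there is $\kappa\ge r$ such that, outside some ball,
\[
\Lambda\ge8d\kappa\qquad\text{and}\qquad\max_i\partial_i^2U\le r\kappa/2 .
\]
\end{itemize}
Each of C.1 and C.2 gives $\liminf|\nabla U|_1>28dr$ and
$\limsup\|\nabla^2U\|<r^2/8$, so each implies C with $\kappa=r$.

\begin{theorem}\label{t:main}
Let $U$ be $C^2$, let $r>0$, and assume \textup{C}. Then there are
$\Gamma<\infty$ and $\gamma\in(0,1)$ such that
\[
\|P^t(z,\cdot)-\rho\|_V\le\Gamma\,V(z)\,\gamma^t
\qquad\text{for all }z\in\mathbb R^d\times\mathcal V,\ t\ge0 .
\]
In particular, this holds under \textup{A.1--A.4} together with \textup{C.1} or
\textup{C.2}.
\end{theorem}

The last sentence is Theorem~4 of \citet{wr}. Choosing $\kappa$ large shows that
the constraint on $r$ in C.1 can be dropped. Section~\ref{s:ext} removes the one
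in C.2.

\subsection{An informal comparison between the two proofs}

\textbf{Invariance.} Wu and Robert check that $\int\mathcal Lf\,d\rho=0$ and
apply Theorem~34.7 of \citet{davis}. That route needs a large enough class of
functions $f$, which is a delicate point \citep{dgm2}. \citet{dbd} go through
the chain observed at event times, which needs A.2 and a theorem relating its
invariant measures to those of the process. Lemma~\ref{l:inv} needs none of
this. It applies to \eqref{e:series} the reversal of a single flight, an identity
found in Lemma~1 of \citet{dbd}. The underlying principle, reversibility up to a
flip of the velocity, is well known; see \citet{al}.

\medskip\noindent\textbf{Minorization.} The original argument selects velocities
according to the desired endpoint and then estimates small-ball probabilities for
a Dirichlet vector. Lemma~\ref{l:min} replaces this with one linear change of
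variables. It reaches only one final velocity, which is all that is needed.
Keeping a single term of \eqref{e:series} is a standard device for kinetic
equations \citep{ey}, and \citet{brz} use switching times as coordinates for the
Zigzag sampler.

\medskip\noindent\textbf{Drift.} The original argument computes $\mathcal LV$ for
$p>0$, for $p<0$ and in two subcases of $p=0$. It then estimates the results
under C.1 and again under C.2, each time by studying an auxiliary function. In
Lemma~\ref{l:drift} the jump term is a product of two factors, bounded by
$r+|p|$ and $1/2$, and $|p|$ cancels. The optional parameter $\kappa$ is in the
spirit of \citet{dgm}, whose rescaled Lyapunov function allows any refreshment
rate for the bouncy particle sampler when $|\nabla U|\to\infty$ and the Hessian
is bounded.

\medskip\noindent\textbf{Convergence.} The original proof ends with Theorem~5.2 of
\citet{dmt} on irreducible aperiodic Borel right processes. It refers to
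\citet{dbd} for uniqueness and for the fact that $V$ lies in the domain of the
extended generator. Here inequality \eqref{e:tv} below gives uniqueness directly
and, combined with the drift, gives the rate.

\section{Conclusion}\label{s:concl}

The geometric ergodicity of CS follows from the expansion \eqref{e:series} and
the splitting of the event rate into a part $\sigma$ that is even in $v$ and a
part $p/2$ that is the derivative of $U/2$ along the motion. The rate $\gamma$
obtained in this way is poor in high dimension and says nothing about the
efficiency of CS relative to other samplers. The argument uses $r>0$ for both
minorization and drift, so it does not cover the sampler without refreshment.

\bigskip
\centerline{\bf Supplementary material}

\section{Proof of Theorem \ref{t:inv}}\label{s:p1}

\begin{lemma}\label{l:inv}
$\rho P^t=\rho$ for all $t\ge0$.
\end{lemma}

\begin{proof}
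For measurable $f,g\ge0$, define the symmetric form
$B(f,g)=\int f(x,-v)\,g(x,v)\,d\rho$. Both $J$ and $S_t$ are self-adjoint for
$B$. For $J$, this is because
\[
B(f,Jg)=\frac1{2d}\int\Lambda\,(Qf)(Qg)\,d\pi .
\]
For $S_t$, put $y=x+tv$ and use $\lambda=\sigma+p/2$. Up to the normalizing
constant of $\rho$, $B(f,S_tg)$ equals
\[
\sum_v\int f(x,-v)\,g(y,v)
\exp\Big\{-\frac{U(x)+U(y)}2-\int_0^t\sigma(x+sv,v)\,ds\Big\}\,dx .
\]
The substitution $(x,v)\mapsto(y,-v)$ exchanges the arguments of $f$ and $g$. It
leaves the exponential unchanged, since $\sigma$ is even in $v$.

The adjoint of each product in \eqref{e:series} is therefore the same product
with $t_0,\dots,t_n$ in reverse order, and this reversal preserves the measure of
integration. Hence $B(f,P^tg)=B(P^tf,g)$. Taking $f=1$ gives
$\int P^tg\,d\rho=\int g\,d\rho$.
\end{proof}

\begin{lemma}\label{l:min}
Let $\nu$ be the uniform distribution on $[0,1]^d\times\{-e_d\}$. For $R>0$ and
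$T\ge d(R+d+2)$, there is $\varepsilon\in(0,1]$ such that
$P^T((x,v),\cdot)\ge\varepsilon\nu$ whenever $|x|\le R$. Consequently, every
finite signed measure $\mu$ of total mass zero satisfies
\begin{equation}\label{e:tv}
\|\mu P^T\|_1\le(1-\varepsilon)\|\mu\|_1+2\varepsilon\,|\mu|(|x|>R).
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{e:series}, keep only $n=2d$ and the successive velocities
\[
v,\ e_1,\,-e_1,\ \dots,\ e_d,\,-e_d .
\]
Let $M=\max_{|y|\le R+T}\Lambda(y)$. Each jump has weight at least $r^2/M$, and
the flights together have weight at least $e^{-MT}$. Change variables to
\[
\ell_i=t_{2i-1}+t_{2i},\qquad u_i=t_{2i-1}-t_{2i},\qquad
dt_1\cdots dt_{2d}=2^{-d}\,d\ell\,du .
\]
Put $L=T/d-1\ge R+d+1$, and restrict to $\ell\in[L,L+1]^d$ and $u\in[-L,L]^d$.
All durations are then nonnegative, and $t_0=T-\sum_i\ell_i\in[0,d]$ does not
depend on $u$. The final position is $x+t_0v+u$. For each $\ell$ it covers
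$[0,1]^d$ as $u$ varies, because $|x+t_0v|\le R+d$. This proves the first claim,
with $\varepsilon=2^{-d}(r^2/M)^{2d}e^{-MT}$.

The positive and negative parts of $\mu$ each give $\{|x|\le R\}$ mass at least
$a=\frac12\|\mu\|_1-|\mu|(|x|>R)$. So $\mu_\pm P^T-\varepsilon a\nu$ are
nonnegative measures with difference $\mu P^T$. Their masses add up to
$\|\mu\|_1-2\varepsilon a$, which is the right side of \eqref{e:tv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:inv}]
Lemma~\ref{l:inv} gives invariance. If $\mu$ is the difference of two invariant
distributions, \eqref{e:tv} gives $\|\mu\|_1\le2|\mu|(|x|>R)$ for every $R$.
Letting $R\to\infty$ shows that $\mu=0$.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:p2}

With $\kappa$ as in C, set
\[
W=e^{U/2}\phi,\qquad\phi=(1+p_-/\kappa)^{-1/2}\le1 .
\]
Then $\sqrt r\,V\le W\le\sqrt\kappa\,V$, so it suffices to prove the theorem with
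$W$ in place of $V$. The function $p$ is $C^1$, with $Dp=\partial_i^2U$ when
$v=\pm e_i$. Hence $p_-$ is locally Lipschitz, and its right derivative $D(p_-)$
exists everywhere and equals $0$ or $-Dp$. In particular \eqref{e:dynkin}
applies to $W$, and $\mathcal LW$ is locally bounded.

\begin{lemma}\label{l:drift}
Outside the ball of condition \textup{C}, $\mathcal LW\le-cW$ with $c=r/4$.
\end{lemma}

\begin{proof}
Since $DU=p$ and $\lambda=\sigma+p/2$,
\begin{equation}\label{e:gen}
\frac{\mathcal LW}{W}=D\log\phi-\sigma+\frac\lambda\phi\,Q\phi .
\end{equation}
We have
\begin{align}
D\log\phi&=\frac{-D(p_-)}{2(\kappa+p_-)}\le\frac{(Dp)_+}{2\kappa}\le\frac r4,
\label{e:a}\\
\frac\lambda\phi&\le\frac\lambda{\phi^2}
=(r+p_+)\Big(1+\frac{p_-}\kappa\Big)\le r+|p|,\label{e:b}\\
(Q\phi)^2&\le Q(\phi^2)=\frac\kappa\Lambda\sum_{w\in\mathcal V}
\frac{r+p_-(x,w)}{\kappa+p_-(x,w)}\le\frac{2d\kappa}\Lambda\le\frac14 .
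\label{e:c}
\end{align}
Here \eqref{e:b} uses $p_+p_-=0$, \eqref{e:c} uses Jensen's inequality, and both
use $r\le\kappa$. Therefore
\[
\frac{\mathcal LW}W\le\frac r4-\Big(r+\frac{|p|}2\Big)+\frac{r+|p|}2
=-\frac r4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Step 1: bounds on $W$.} The derivatives $\partial_i^2U$ are bounded above on
$\mathbb R^d$ by some $K\ge0$, so Taylor's formula gives
$0\le U(x+v)\le U(x)+p(x,v)+K$. Thus $p_-\le U+K$ and $V^2\ge e^U/(r+U+K)$.
As $U\ge0$, it follows that $m=\inf W>0$.

By Lemma~\ref{l:drift}, $\mathcal LW\le-cW+cb\,\mathbf 1_{\{|x|\le R_0\}}$ for
some $b,R_0>0$. By \eqref{e:dynkin}, $h(t)=P^tW(z)$ is locally absolutely
continuous, with $h'\le-ch+cb$ almost everywhere. Hence
\begin{equation}\label{e:drift}
P^tW\le e^{-ct}W+b .
\end{equation}
If $|x|>R_0$, the particle cannot reach the ball before time $|x|-R_0$, and until
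then $h'\le-ch$. Since $h\ge m$, we get $W(x,v)\ge me^{c(|x|-R_0)}$, so
$W\to\infty$ as $|x|\to\infty$.

Invariance and \eqref{e:drift} give
$\int\min(W,k)\,d\rho\le\int\min(e^{-ct}W+b,\,k)\,d\rho$ for every $k>0$. Letting
$t\to\infty$ and then $k\to\infty$ yields $\int W\,d\rho\le b$.

\medskip\noindent\emph{Step 2: contraction} (after \citealp{hm}, and
\citealp{cm}). Choose $R$ such that $W\ge8b$ for $|x|>R$. Then choose $T$ and
$\varepsilon$ as in Lemma~\ref{l:min}, with $e^{-cT}\le1/2$. For $\mu$ of total
mass zero, \eqref{e:tv} and \eqref{e:drift} give
\[
\|\mu P^T\|_1\le(1-\varepsilon)\|\mu\|_1+\frac{\varepsilon}{4b}\|\mu\|_W,
\qquad
\|\mu P^T\|_W\le b\|\mu\|_1+\frac12\|\mu\|_W .
\]
So the norm $N(\mu)=4b\|\mu\|_1+3\varepsilon\|\mu\|_W$ satisfies
\[
N(\mu P^T)\le\Big(1-\frac\varepsilon4\Big)4b\|\mu\|_1
+\frac56\cdot3\varepsilon\|\mu\|_W\le\Big(1-\frac\varepsilon6\Big)N(\mu).
\]
Write $t=nT+s$ with $n$ an integer and $0\le s<T$, and apply this $n$ times,
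starting from $\mu=P^s(z,\cdot)-\rho$. We have $\|\mu\|_1\le2$ and, by Step~1,
$\|\mu\|_W\le W(z)+2b$. Since $\rho$ is invariant,
\[
3\varepsilon\,\|P^t(z,\cdot)-\rho\|_W\le\Big(1-\frac\varepsilon6\Big)^nN(\mu)
\le\Big(1-\frac\varepsilon6\Big)^{t/T-1}\Big(3+\frac{14b}m\Big)W(z).
\]
This is the required bound, with $\gamma=(1-\varepsilon/6)^{1/T}$.
\end{proof}

\section{Extension to all refreshment rates}\label{s:ext}

\begin{proposition}
Let $U$ be $C^2$ and satisfy the first two requirements of \textup{C.1} or of
\textup{C.2}. Then the conclusion of Theorem~\ref{t:main} holds for every $r>0$.
\end{proposition}

\begin{proof}
For C.1, condition C holds with any $\kappa>\max(r,2\alpha_1/r)$. For C.2, choose
$\delta\in(0,1)$ such that $(|\nabla U|_1/\Lambda)^2\ge2\delta$ outside a ball.
Define $\phi$ with $\kappa=r$, and replace $W$ by
\[
\widetilde W=e^{U/2}\psi,\qquad\psi=\lambda/\sigma+\delta\phi .
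\]
Inequality \eqref{e:b} does not use the tail bounds and gives
$\lambda/\sigma\le2\phi$. So $\delta\phi\le\psi\le3\phi$, and $\widetilde W/V$
lies between two positive constants. As before, \eqref{e:dynkin} applies to
$\widetilde W$ and the $\partial_i^2U$ are bounded above. Steps 1 and 2 therefore
apply once we show that $\mathcal L\widetilde W\le-c\widetilde W$ outside a ball
for some $c>0$.

We have $\lambda(x,w)\lambda(x,-w)=\sigma^2-p^2/4$, $\sum_w\sigma=\Lambda$ and
$\sum_w|p|/2=|\nabla U|_1$. By the Cauchy--Schwarz inequality,
\[
Q(\lambda/\sigma)=1-\frac1\Lambda\sum_w\frac{p^2}{4\sigma}
\le1-\frac{|\nabla U|_1^2}{\Lambda^2}.
\]
Hence $Q\psi\le1-\delta$ outside a ball, while $\lambda/\psi\le\sigma$ everywhere.
As a function of $p$, $\lambda/\sigma$ has logarithmic derivative
$r/(2\lambda\sigma)\in[0,1/(2r)]$, and the one-sided logarithmic derivatives of
$\phi$ lie in the same interval. Thus $D\log\psi\le(Dp)_+/(2r)$, which tends to
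$0$ as $|x|\to\infty$. Identity \eqref{e:gen}, with $\psi$ in place of $\phi$, now
gives
\[
\frac{\mathcal L\widetilde W}{\widetilde W}\le\frac{(Dp)_+}{2r}-\delta\sigma
\le-\frac{\delta r}2
\]
outside a ball.
\end{proof}

\end{document}
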